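\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}_n}
\newcommand{\F}{\mathcal{F}_\lambda}
\newcommand{\M}{\mathcal{M}_\lambda}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Small-Step Limit of the Velocity Estimator\\ in Controlled Swarm Gradient Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
Controlled swarm gradient dynamics is implemented by transporting $n$ particles optimally onto their own importance reweighting over a time step $h$, and dividing the barycentric displacements by $h$. The result is meant to approximate the minimal velocity field of the annealing curve. We determine what it computes on $\R^d$, $d\ge2$, when $h\to0$ and $hn^{1/d}\to\lambda\in[0,\infty]$. The estimator is consistent if and only if $\lambda=\infty$. For finite $\lambda$ its flux still solves the continuity equation in the limit, but minimizes a different functional. This is a congested transport cost with a universal integrand when $\lambda>0$, and Beckmann's cost for the Fermat metric when $\lambda=0$. For a large class of multi-well potentials, the error survives spatial averaging. In the plane, when $\lambda=0$, the velocity of a typical particle tends to zero, and the whole control is applied to a vanishing fraction of the swarm. The same results hold for controlled simulated annealing.
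\end{abstract}

\section*{Introduction}

An annealing method minimizes a potential $U:\R^d\to\R$ by following a curve of densities $(\rho_t)$ that concentrates on the global minimizers. Molin, Ringh, Schauer and Sharma~\cite{MRSS} showed that the Gibbs curve can be followed exactly, at any speed, by adding to the drift a solution of
\[
 \partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0 .
\]
Aubert~\cite{Aubert} did the same for the equilibrium curve of the swarm gradient dynamics of~\cite{BMV,HM}. Both papers select the solution $v_t$ of minimal $L^2(\rho_t)$ norm, and both compute it in the same way. A sample $X_1,\dots,X_n$ of $\rho_t$ is reweighted to represent $\rho_{t+h}$, the quadratic transport problem between the two discrete measures is solved, and particle $i$ receives as its velocity $V_i$ its mean displacement divided by $h$.

\paragraph{Objective of the present work.}
The justification of this procedure lets $n\to\infty$ first and $h\to0$ afterwards. In a computation the two parameters are chosen together, and the experiments of~\cite{Aubert} refine $h$ while keeping $n$ fixed. We therefore ask: \emph{which velocity does the algorithm compute when $h\to0$ and $n\to\infty$ simultaneously?}

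Suppose that $hn^{1/d}\to\lambda$, and write $\rho=\rho_t$. Theorem~\ref{thm:main} shows that the flux $\frac1n\sum_iV_i\delta_{X_i}$ approaches the set of solutions $\rho u$ of the continuity equation that minimize
\[
 \underbrace{\kappa\int\rho^{1-1/d}|u|\,dx}_{\lambda=0},\qquad
 \underbrace{\lambda^{-2}\int\rho^{1-2/d}f\big(\lambda\rho^{1/d}|u|\big)\,dx}_{0<\lambda<\infty},\qquad
 \underbrace{\int\rho\,|u|^2\,dx}_{\lambda=\infty}.
\]
Here $\kappa>0$ is the time constant of Euclidean first-passage percolation. The convex function $f$ depends only on $d$, and satisfies $f(s)\sim\kappa s$ at zero and $f(s)\sim s^2$ at infinity. We then prove three statements about the velocities.
\begin{itemize}
\item They converge to $v_t(X_i)$ if and only if $hn^{1/d}\to\infty$ (Theorem~\ref{thm:threshold}). The threshold has no logarithmic correction, even for $d=2$.
\item For finite $\lambda$, even the flux stays away from $\rho_tv_t$ whenever $U$ is an anisotropic quadratic form outside a compact set (Theorem~\ref{thm:bias}).
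\item For $d=2$ and $\lambda=0$, all but a vanishing fraction of them tend to zero (Theorem~\ref{thm:plane}).
\end{itemize}

\paragraph{Related Work}
Transporting a sample onto its own reweighting is the ensemble transform of Reich~\cite{Reich}. Its consistency for a fixed pair of measures is studied in~\cite{Reich,Myers,MRSS}, and its difference quotient was proposed in~\cite{TWMR} as a gain for the feedback particle filter. Rates for plug-in transport maps between independent samples are obtained in~\cite{DGS,MBNW}, under regularity assumptions on the true map. To our knowledge, the joint limit considered here had not been identified.

Shortest paths through a sample, with squared Euclidean edge costs, are described by the model of Howard and Newman~\cite{HN97,HN01}. Their costs converge to the density-weighted, or Fermat, distance~\cite{HDH,GJS}. These results concern a single path, whereas our paths compete for the mass of the particles. Our limit problems are of the type studied in~\cite{Beckmann,CJS}.

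Large-scale limits of flow problems in random media appear in~\cite{Aldous,GK}. The closest result is the homogenization theorem of Gladbach, Maas and Portinale~\cite{GMP} for minimum-cost flows. It requires Lipschitz costs and a stationary graph with bounded gaps and edge lengths, and its authors point out that Poisson clouds are not covered. Here the graph is complete, each vertex has a hard capacity, and the points are independent with a density that vanishes at infinity. We homogenize the dual problem, using subadditivity and the blow-up method of Fonseca and M\"uller~\cite{FM}. Compactness comes from the familiar fact that monotonicity turns integral bounds on displacements into pointwise ones (see for instance~\cite{GO}).

\paragraph{Organization of the paper}
Section~\ref{sec:background} collects the tools we cite, and Section~\ref{sec:setting} defines the estimator. Section~\ref{sec:cell} constructs $f$. The limit theorem is proved in Section~\ref{sec:limit}. Section~\ref{sec:consistency} treats consistency and bias, and Section~\ref{sec:plane} the planar case.

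\section{Mathematical Background}\label{sec:background}

\paragraph{Notation}
Throughout, $d\ge2$ and $\eps=n^{-1/d}$. The letters $K$ and $c$ denote positive constants that may change from line to line. Cubes are closed and parallel to the axes. We use $O_P$ and $o_P$ in their usual sense, and ``with high probability'' means with probability tending to one. For finite vector measures we set
\[
 \mathsf d(J,J')=\sum_k2^{-k}\min\Big\{1,\Big|\int\ip{A_k}{dJ-dJ'}\Big|\Big\},
\]
with $(A_k)$ dense in $C_0(\R^d;\R^d)$. This metrizes vague convergence on sets of bounded mass.

\paragraph{Euclidean first-passage percolation}
The cost of a path $\gamma=(x_0,\dots,x_k)$ is $T(\gamma)=\sum_l|x_{l+1}-x_l|^2$. Let $\Pi$ be a Poisson process of unit intensity, and let $T(x,y)$ be the least cost of a path in $\Pi$ between the points of $\Pi$ nearest to $x$ and $y$. A \emph{geodesic} is a self-avoiding path all of whose finite segments have least cost.

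\begin{theorem}[{\cite{HN97}; see \cite[Theorems 1.4, 1.6 and Lemma 1.7]{HN01}}]\label{thm:HN}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There is $\kappa=\kappa(d)\in(0,\infty)$ such that $T(0,x)/|x|\to\kappa$ almost surely as $|x|\to\infty$.
\item Let $d=2$. Almost surely, geodesics with no common vertex do not intersect as polygonal lines. For each deterministic unit vector $\omega$, almost surely no doubly infinite geodesic has asymptotic directions $\omega$ and $-\omega$.
\end{enumerate}
\end{theorem}

By the subadditive ergodic theorem, we also have $\E T(0,x)/|x|\to\kappa$. Applying (i) around the points of a finite net and using the triangle inequality gives
\begin{equation}\label{eq:shape}
 \sup_{|x|,|y|\le L}\big|T(x,y)-\kappa|x-y|\big|=o_P(L).
\end{equation}

\paragraph{Poisson comparison}
Suppose that a continuous density satisfies $\varrho_-<\rho<\varrho_+$ on a compact set. On that set, an $n$-sample of $\rho$ can be coupled so that, with high probability, it contains a Poisson process of intensity $n\varrho_-$ and is contained in one of intensity $n\varrho_+$. To see this, take Poisson sample sizes of means $(1\pm\eta)n$, with $\eta$ small, and then thin or add points.

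\section{From the Swarm Curve to the Discrete Velocity Field}\label{sec:setting}

As in~\cite{Aubert}, let $U\ge0$ be of class $C^1$, with $|\nabla U(x)|\le K(1+|x|)$ everywhere and $\ip{x}{\nabla U(x)}\ge c|x|^2$ for large $|x|$. Let $\beta$ be a positive, non-decreasing $C^1$ schedule, and let $m>1$. The Lambert formula for the swarm density can be written
\[
 \rho(x,t,C)=\exp\ell\big(\beta(t)(C-U(x))\big),\qquad
 \ell^{-1}(y)=y+\tfrac{m}{m-1}\big(e^{(m-1)y}-1\big).
\]
The function $\ell$ is smooth and concave, $0<\ell'\le1$, and $\ell'(-\infty)=1$. The choice $\ell=\mathrm{id}$ has the same properties and gives the Gibbs curve, so we allow it as well. Let $C(t)$ be the normalizing constant, which is of class $C^1$ \cite[Lemma 4.2]{Aubert}, and put $\rho_t=\rho(\cdot,t,C(t))$.

Fix $t>0$ with $\beta'(t)>0$ and drop it from the notation. With $a=\ell'(\beta(C-U))$,
\begin{equation}\label{eq:logder}
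 \nabla\ln\rho=-\beta a\nabla U,\qquad g:=\partial_t\ln\rho=a\,\big((\beta C)'-\beta'U\big).
\end{equation}
Note that $g\not\equiv0$ and $\int g\rho=0$. We call a vector measure $J$ \emph{admissible} if
\begin{equation}\label{eq:CE}
 \int\ip{\nabla\zeta}{dJ}=\int\zeta g\rho\,dx\qquad\text{for all }\zeta\in C_c^\infty(\R^d).
\end{equation}
Among the fields $u$ with $\rho u$ admissible, there is a unique one of minimal $L^2(\rho)$ norm. It has the form $v=\nabla\psi$ with $\psi\in H^1(\rho)$ (\cite[Theorem 4.1]{Aubert}, \cite[Theorem 3.6]{MRSS}). Since $\Delta\psi+\ip{\nabla\ln\rho}{\nabla\psi}=-g$, interior $W^{2,p}$ estimates show that $v$ is continuous.

Let $X_1,\dots,X_n$ be independent with law $\rho$, write $P_n=\{X_1,\dots,X_n\}$, and let $h=h_n\to0$. We assume that estimates $\widehat C\to C(t)$ and $\widehat C'\to C'(t)$, converging in probability, are given. The weights are
\[
 w_i=\frac{\tilde w(X_i)}{\sum_j\tilde w(X_j)},\qquad
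 \tilde w(x)=\frac{\rho(x,t+h,\widehat C+h\widehat C')}{\rho(x,t,\widehat C)} .
\]
This includes the exact importance weights. Following \cite[Section 6.2]{Aubert}, let $G$ attain
\[
 \W^2=\min\Big\{\frac1n\sum_{i,j}G_{ij}|X_i-X_j|^2:\ G\ge0,\ \sum_jG_{ij}=1,\ \sum_iG_{ij}=nw_j\Big\},
\]
and define the velocities and their flux by
\[
 V_i=\frac1h\sum_jG_{ij}(X_j-X_i),\qquad J_n=\frac1n\sum_iV_i\,\delta_{X_i}.
\]
By Jensen's inequality, $\frac1n\sum_i|V_i|^2\le\W^2/h^2$. The positive off-diagonal entries of $G$ contain no directed cycle, since moving the mass of such a cycle to the diagonal would lower the cost.

\begin{proposition}\label{prop:AB}
The following properties hold.
\begin{enumerate}[label=(\Alph*)]
\item $|\nabla\ln\rho(x)|\le K(1+|x|)$ everywhere, and $\ip{x}{\nabla\ln\rho(x)}\le-c|x|^2$ for large $|x|$.
\item $nw_i=1+hg_n(X_i)>0$, where $\sup_x|g_n(x)|/(1+|x|^2)=O_P(1)$ and $g_n\to g$ locally uniformly in probability.
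\end{enumerate}
\end{proposition}

\begin{proof}
Since $\ell'(\beta C)\le a\le1$, (A) follows from \eqref{eq:logder}. By the mean value theorem, $\ln\tilde w=h\,a_n(b_n-b_n'U)$, where $0<a_n\le1$ and $b_n'\ge0$. In probability, $a_n\to a$ locally uniformly, $b_n\to(\beta C)'$ and $b_n'\to\beta'$. As $U\ge0$, we have $|\tilde w-1|\le e^{h|b_n|}|\ln\tilde w|$. Hence $\tilde g_n=(\tilde w-1)/h$ satisfies the bound and the convergence in (B). Its empirical mean $\bar g_n$ tends to $\int g\rho=0$, and we take $g_n=(\tilde g_n-\bar g_n)/(1+h\bar g_n)$.
\end{proof}

By linear programming duality there are numbers $\varphi_j$ such that, for
\[
 \Phi(z)=\max_j\big\{\varphi_j-|z-X_j|^2\big\},
\]
the index $j$ is \emph{active} at $z=X_i$ (that is, attains the maximum) whenever $G_{ij}>0$. Every column of $G$ is nonzero, so
\[
 e_j:=\Phi(X_j)-\varphi_j=\max_i\big\{\Phi(X_j)-\Phi(X_i)-|X_j-X_i|^2\big\}\ge0 .
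\]
Summing $|X_i-X_j|^2=\varphi_j-\Phi(X_i)$ against $G_{ij}/n$ gives
\begin{equation}\label{eq:dual}
 \W^2=\frac hn\sum_jg_n(X_j)\Phi(X_j)-\sum_jw_je_j .
\end{equation}

\section{The Effective Cost of a Poisson Cloud}\label{sec:cell}

We first study the last sum in \eqref{eq:dual} for a potential of mean slope $p\in\R^d$. For a finite set $P$ and $\chi:P\to\R$, put
\[
 e(x)=\max_{y\in P}\big\{\ip{p}{x-y}+\chi(x)-\chi(y)-|x-y|^2\big\}\ge0,\qquad
 E(P,p,\chi)=\sum_{x\in P}e(x).
\]
For $M,b>0$ and a cube $Q$, let
\begin{align*}
 E_M(P,p)&=\min\{E(P,p,\chi):|\chi|\le M\},\\
 E^{Q,b}(P,p)&=\min\{E(P\cap Q,p,\chi):|\chi|\le b\dist(\cdot,\partial Q)\}.
\end{align*}
Both quantities are superadditive over disjoint subsets of $P$, hence non-decreasing in $P$. The choice $\chi=0$ bounds them by $|p|^2/4$ times the number of points.

\begin{theorem}\label{thm:cell}
There are functions $H_M$ on $[0,\infty)$, decreasing as $M\to\infty$ to a convex function $H$, with the following properties.
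\begin{enumerate}[label=(\roman*)]
\item For every cube $Q$ and every $b>0$, in $L^1$ as $L\to\infty$,
\[
 \frac{E_M(\Pi\cap LQ,p)}{|LQ|}\to H_M(|p|),\qquad
 \frac{E^{LQ,b}(\Pi,p)}{|LQ|}\to H(|p|).
\]
\item $H(s)=0$ if and only if $s\le\kappa$.
\item $0\le H(s)\le s^2/4$, and $H(s)/s^2\to1/4$ as $s\to\infty$.
\end{enumerate}
\end{theorem}

We define the effective cost by
\[
 f(s)=\sup_{r\ge0}\{rs-H(r)\},\qquad s\ge0 .
\]
By (ii) and (iii), $f$ is finite and convex, $f(s)\ge\max\{\kappa s,s^2\}$, $f'(0^+)=\kappa$, and $f(s)/s^2\to1$ at infinity.

The proof of the theorem uses a truncation, which imposes boundary values on any $\chi$ that is small at most points.

\begin{lemma}\label{lem:trunc}
Let $P\subset Q$, $\delta=b\dist(\cdot,\partial Q)$ and $k=(|p|+b)^2/4$. For every $\chi$,
\[
 E^{Q,b}(P,p)\le E(P,p,\chi)+k\,\#\{x\in P:|\chi(x)|>\delta(x)-k\}.
\]
\end{lemma}

\begin{proof}
Write $e=\chi-S\chi$, where $S\chi(x)=\min_{y\in P}\{\chi(y)+|x-y|^2-\ip{p}{x-y}\}$. The operator $S$ is monotone and commutes with minima. Since $\delta$ is $b$-Lipschitz, $S(\pm\delta)\ge\pm\delta-k$. For $\tilde\chi=\min\{\delta,\max\{\chi,-\delta\}\}$ we obtain
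\[
 S\tilde\chi\ge\min\big\{\delta-k,\ \max\{\chi-e,-\delta-k\}\big\}.
\]
The right side is at least $\tilde\chi-e-k$ everywhere, and at least $\tilde\chi-e$ where $|\chi|\le\delta-k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cell}]
(i) If $|\chi|\le M$, then $e\le K$, and only points $y$ with $|x-y|\le K$ matter in $e(x)$, where $K=K(M,p)$. Let $A$ be a cube or a ball, and consider a grid of mesh $R$. Restricting and gluing minimizers shows that $E_M(\Pi\cap LA,p)$ differs from the sum of the same quantities over the grid cubes inside $LA$ by at most $K$ per exceptional point. Here a point of $\Pi\cap LA$ is exceptional if it is within distance $K$ of a face of the grid, or if its grid cube is not inside $LA$. By the law of large numbers,
\[
 \limsup_{L\to\infty}\E\Big|\frac{E_M(\Pi\cap LA,p)}{|LA|}-\frac{\E E_M(\Pi\cap[0,R]^d,p)}{R^d}\Big|\le\frac KR .
\]
So the second ratio is Cauchy in $R$, and the first converges in $L^1$ to its limit. This limit is convex in $p$, and taking $A$ to be a ball shows that it is radial. This defines $H_M$, and $H=\inf_MH_M$ is convex.

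Lemma~\ref{lem:trunc}, applied to minimizers of $E_M$ with $M$ arbitrary, gives
\[
 \E\big(E^{LQ,b}(\Pi,p)/|LQ|-H(|p|)\big)_+\to0 .
\]
Conversely, tile space by translates of $LQ$ and glue the minimizers of $E^{LQ,b}$. The resulting $\chi$ is bounded, and $\chi(x)-\chi(y)\le b|x-y|$ when $x$ and $y$ lie in different tiles. Such pairs contribute at most $(|p|+b)^2/4$ to $e(x)$, and only if $|x-y|\le|p|+b$. Hence $|LQ|H(|p|)\le\E E^{LQ,b}(\Pi,p)+KL^{d-1}$. The two bounds give the second limit.

(ii) Let $|p|\le\kappa$ and $P=\Pi\cap LQ$. The function $\chi(x)=\min_{y\in P}\{T(y,x)-\ip{p}{x-y}\}$ satisfies $E(P,p,\chi)=0$, and $\max|\chi|=o_P(L)$ by \eqref{eq:shape}. Lemma~\ref{lem:trunc} and (i) give $H(|p|)=0$.

For lower bounds we take $p=s\mathbf e$, with $\mathbf e$ the first basis vector. If $P$ contains a self-avoiding path $\gamma$ from $x$ to $y$, then telescoping gives
\begin{equation}\label{eq:telescope}
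 E_M(P,p)\ge\ip{p}{y-x}-T(\gamma)-2M .
\end{equation}
Let $s>s'>\kappa$, and choose $R$ with $\E T(0,R\mathbf e)<s'R$. For $D\ge1$, let $z_k$ be the point of $\Pi$ in the tube $\R\times(-D,D)^{d-1}$ nearest to $kR\mathbf e$. Let $T_k$ be the least cost from $z_k$ to $z_{k+1}$ with intermediate points in $kR\mathbf e+(-D,D)^d$. As $D\to\infty$, $T_0\to T(0,R\mathbf e)$. Moreover $T_0$ is dominated by the value of $(R+|z_0|+|z_1-R\mathbf e|)^2$ for $D=1$. We may therefore fix $D$ with $\E T_0<s'R$.

The sequence $(T_k)$ is stationary and ergodic, and $|z_k-kR\mathbf e|$ has an exponential tail. Concatenate these paths for $\sqrt L\le kR\le L-\sqrt L$ and erase loops. With high probability we obtain a path in $[0,L]\times(-D,D)^{d-1}$ with horizontal displacement $L-o(L)$ and cost at most $s'L$. The cube $[0,L]^d$ contains $\lfloor L/2D\rfloor^{d-1}$ disjoint tubes. By \eqref{eq:telescope} and superadditivity, $H_M(s)\ge(s-s')(2D)^{1-d}$ for every $M$.

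(iii) Only the lower bound at infinity remains. Given $\eta>0$, take $R$ so large that a cube of side $R$ contains at least $k=\lceil(1-\eta)R^d\rceil$ points with probability $\pi_0\ge1-\eta$. Call such grid cubes good. Let $b$ be the multiple of $R$ nearest to $s/2$. Sort the grid cubes of $[0,L]^d$ into $O(L^{d-1})$ rows, two cubes being in the same row if they differ by a multiple of $b\mathbf e$. Run $k$ disjoint paths through the successive good cubes of each row. Consecutive good cubes are $bN$ apart, with $N$ geometric of parameter $\pi_0$. By \eqref{eq:telescope} and the law of large numbers,
\[
 H_M(s)\ge k\pi_0R^{-d}\,\E\big[s(bN-R)-(bN+\sqrt dR)^2\big]\qquad\text{for every }M.
\]
Divide by $s^2$, let $s\to\infty$, and then let $\eta\to0$.
\end{proof}

We now transfer this result to the sample. From here on, $h/\eps\to\lambda\in[0,\infty]$. We set
\[
 (\tau,\Lambda)=(h,\lambda)\ \text{ if }\lambda>0,\qquad(\tau,\Lambda)=(\eps,1)\ \text{ if }\lambda=0,
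\]
so that $\tau/\eps\to\Lambda$ and $h+\eps=O(\tau)$. For $\varrho>0$ define
\[
 \Ham(\varrho,p)=\Lambda^{-2}\varrho^{1-2/d}H\big(\Lambda\varrho^{1/d}|p|\big)\ \text{ if }\Lambda<\infty,\qquad
 \Ham(\varrho,p)=\varrho|p|^2/4\ \text{ if }\Lambda=\infty .
\]

\begin{lemma}\label{lem:sample}
For every cube $Q$, $p\in\R^d$ and $\eta>0$, there is $M$ such that, with high probability,
\[
 \frac{E^{Q,\tau}(P_n,\tau p)}{n\tau^2}\ge|Q|\,\Ham\big(\min_Q\rho,p\big)-\eta,\qquad
 \frac{E_{M\tau^2}(P_n\cap Q,\tau p)}{n\tau^2}\le|Q|\,\Ham\big(\max_Q\rho,p\big)+\eta .
\]
\end{lemma}

\begin{proof}
Fix $\nu>0$ and put $L=\nu/\tau$. The process $\Pi/L$ has intensity $L^d$. Scaling and Theorem~\ref{thm:cell}(i) give, in $L^1$,
\[
 \frac{E^{Q,\tau}(\Pi/L,\tau p)}{L^d\tau^2}=\frac{E^{LQ,\nu}(\Pi,\nu p)}{\nu^2L^d}\to|Q|\,\nu^{-2}H(\nu|p|).
\]
The same holds for $E_{M\tau^2}$, with $H_{M\nu^2}$ in place of $H$. If $\Lambda<\infty$, then $L^d/n\to(\nu/\Lambda)^d$, and both claims follow from Poisson comparison and monotonicity.

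If $\Lambda=\infty$, the second claim follows from the choice $\chi=0$. For the first, let $\varrho<\min_Q\rho$. With high probability, the sample contains in $Q$ the union of $\lfloor n\varrho/L^d\rfloor\to\infty$ independent copies of $\Pi/L$. Superadditivity gives the lower bound $|Q|\varrho\,\nu^{-2}H(\nu|p|)-o_P(1)$. Let $\nu\to\infty$ and use Theorem~\ref{thm:cell}(iii).
\end{proof}

\section{Scaling Limit of the Discrete Velocity Field}\label{sec:limit}

\subsection{Motivations and Strategy}

Informally, the plan $G$ should move mass by about $h$, but it can only move mass between particles, which are about $\eps\rho^{-1/d}$ apart. If $h\ll\eps$, small amounts of mass are relayed along chains of neighbors, and the cost is linear in the amount relayed. A particle cannot send more than its own mass. As $h/\eps$ grows, the best chains therefore saturate and longer jumps become necessary, until the cost is quadratic.

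The proof has three parts. We show that $\Phi/\tau$ is compact and bound the cost from above through \eqref{eq:dual}. We then bound it from below in terms of the limit flux. Weak duality in the continuum forces the two bounds to agree.

\subsection{Main Result}

For a vector measure $J$, define
\[
 \F(J)=\begin{cases}
 \kappa\int\rho^{-1/d}\,d|J|&\text{if }\lambda=0,\\[2pt]
 \lambda^{-2}\int\rho^{1-2/d}f(\lambda\rho^{1/d}|u|)\,dx&\text{if }0<\lambda<\infty\text{ and }J=\rho u\,dx,\\[2pt]
 \int\rho|u|^2\,dx&\text{if }\lambda=\infty\text{ and }J=\rho u\,dx,
 \end{cases}
\]
and $\F(J)=+\infty$ otherwise. For $\lambda>0$ the integrand equals $\sup_p\{\rho\ip{p}{u}-\Ham(\rho,p)\}$ and is at least $\rho|u|^2$. The sublevel sets of $\F$ have bounded mass and are vaguely compact. Let $\M$ be the set of minimizers of $\F$ among admissible measures. In particular, $\mathcal M_\infty=\{\rho v\}$.

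\begin{theorem}\label{thm:main}
Let $h\to0$ and $hn^{1/d}\to\lambda\in[0,\infty]$. Then $\M$ is nonempty, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\W^2/(h\tau)$ converges in probability to $\min\{\F(J):J\text{ admissible}\}<\infty$.
\item $|J_n|(\R^d)=O_P(1)$, and $\mathsf d(J_n,\M)\to0$ in probability.
\item If $\lambda<\infty$, there is $\phi\in H^1_{\mathrm{loc}}$ such that every $\rho u\in\M$ satisfies
\[
 \Lambda\nabla\phi=\theta\,\rho^{-1/d}\,\frac u{|u|}\qquad\text{a.e. on }\{u\ne0\},
\]
where $\theta\in\partial f(\lambda\rho^{1/d}|u|)$ if $\lambda>0$, and $\theta=\kappa$ if $\lambda=0$.
\end{enumerate}
\end{theorem}

We begin with a priori bounds. Let
\[
 \Omega_n=\{\rho>\eps^{5/4}\},\qquad r(x)=(n\rho(x))^{-1/d},
\]
and write $\|\cdot\|_q$ for the norm of $L^q(\Omega_n,\rho)$. On $\Omega_n$ we have $r\le\eps^{3/8}$ and, by (A), $|x|\le K\sqrt{\ln n}$. Hence
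\begin{equation}\label{eq:flat}
 \rho(y)/\rho(x)\to1\quad\text{uniformly for }x\in\Omega_n,\ |y-x|\le2\eps^{1/4}.
\end{equation}
Let $N(x)$ be the number of particles in $B(x,r(x))$. Its moments are bounded uniformly on $\Omega_n$, so $\|N\|_6=O_P(1)$.

Let $I_n=\{i:\rho(X_i)>2\eps^{5/4}\}$ and $B_i=B(X_i,r(X_i)/2)$. For $i\in I_n$ and large $n$, the ball $B_i$ lies in $\Omega_n$, has $\rho$-mass at least $c/n$, and consists of points $x$ with $|x-X_i|<r(x)$. Consequently, for $Y\ge0$,
\begin{equation}\label{eq:sumint}
 \frac1n\sum_{i\in I_n}\inf_{B_i}Y\le K\int_{\Omega_n}YN\rho\,dx .
\end{equation}
Finally, put
\[
 \Gamma(x)=\sup\{|X_j-z|:\ |z-x|\le r(x),\ j\text{ active at }z\}.
\]
Then $\Phi$ is $2\Gamma(x)$-Lipschitz on $B(x,r(x))$. By (A), we can fix $R_0$ such that $\varpi(s)=s^{d-1}\rho(s\omega)$ satisfies $\varpi\le-\varpi'$ for all $s\ge R_0$ and $|\omega|=1$. We normalize $\Phi$ to have Lebesgue mean zero on $B_*=B(0,R_0+1)$.

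\begin{lemma}\label{lem:apriori}
We have $\W^2=O_P(h\tau)$ and
\[
 \|\Gamma\|_{3/2}+\|\Phi\|_{3/2}+\frac1n\sum_i(1+|X_i|)^3|\Phi(X_i)|=O_P(\tau).
\]
\end{lemma}

\begin{proof}
Put $\sigma=\W+\eps$. It suffices to bound the three terms by $O_P(1)\sigma$. Indeed, \eqref{eq:dual} and (B) then give $\W^2\le O_P(h)(\W+\eps)$, so that $\W^2=O_P(h^2+h\eps)$ and $\sigma=O_P(\tau)$.

\emph{The first term.} Fix a finite $\frac18$-net $(\omega_l)$ of the unit sphere. Let $\xi(x)$ be the least integer $s\ge8$ such that each ball $B(x+sr(x)\omega_l,sr(x)/8)$ contains a particle. By \eqref{eq:flat},
\begin{equation}\label{eq:xi}
 \mathbb P(\xi(x)>s)\le Ke^{-cs^d}\qquad\text{for }x\in\Omega_n,\quad 8\le s\le\eps^{1/4}/r(x).
\end{equation}
Moreover, $\xi r\le\eps^{1/4}$ on all of $\Omega_n$ with high probability. To see this, take a grid of mesh $c\eps^{1/4}$. Polynomially many of its cubes lie in the $2\eps^{1/4}$-neighborhood of $\Omega_n$, and each is empty with probability at most $\exp(-cn\eps^{(5+d)/4})\le\exp(-c\eps^{-1/4})$. We work on the event that none is empty.

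Let $x\in\Omega_n$ and $|z-x|\le r=r(x)$. Let $j$ be active at $z$, and suppose $b=X_j-z\ne0$. By the definition of $\xi=\xi(x)$, some particle satisfies $\big|X_i-z-\xi r\,b/|b|\big|\le\frac38\xi r$ and $|X_i-x|\le\frac98\xi r$. If $k$ is active at $X_i$, adding the two inequalities that define activity gives $\ip{X_k-X_j}{X_i-z}\ge0$. Averaging with the weights $G_{ik}$ yields
\[
 \ip{b}{X_i-z}\le|X_i-z|\,\big(|X_i-z|+h|V_i|\big).
\]
The left side is at least $\frac58|b|\xi r$, so $|b|\le K(\xi r+h|V_i|)$. Therefore $\Gamma\le K\xi r+K\xi^{(d+1)/2}F^{1/2}$, where
\[
 F(x)=\sum_{i:\,|X_i-x|\le2\eps^{1/4}}h^2|V_i|^2\Big(1+\frac{|X_i-x|}{r(x)}\Big)^{-d-1}.
\]
By \eqref{eq:flat} and $\rho r^d=1/n$, we have $\|F\|_1\le\frac Kn\sum_ih^2|V_i|^2\le K\W^2$. H\"older's inequality, \eqref{eq:xi} and the finiteness of $\int\rho^{1-3/(2d)}$ now give
\[
 \|\Gamma\|_{3/2}\le K\|\xi r\|_{3/2}+K\|\xi^{(d+1)/2}\|_6\,\W=O_P(1)\sigma .
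\]

\emph{The second term.} For large $n$, the set $\Omega_n$ is star-shaped about $0$ and contains $B_*$. Let $Y$ be locally Lipschitz and vanish on $B(0,R_0)$. We use $\varpi\le-\varpi'$ and integrate by parts along rays, discarding the nonpositive boundary term. This gives
\[
 \int_{\Omega_n}|Y|^{3/2}\rho\le\frac32\int_{\Omega_n}|Y|^{1/2}|\nabla Y|\rho,
\]
and hence $\|Y\|_{3/2}\le\frac32\|\nabla Y\|_{3/2}$. Apply this to $\Phi$ times a cutoff equal to one outside $B_*$, and use the Poincar\'e inequality on $B_*$. We obtain $\|\Phi\|_{3/2}\le K\|\nabla\Phi\|_{3/2}\le K\|\Gamma\|_{3/2}$.

\emph{The third term.} For $i\in I_n$ and $x\in B_i$ we have $|\Phi(X_i)|\le|\Phi(x)|+2\Gamma(x)$. By \eqref{eq:sumint}, these indices contribute at most
\[
 K\|(1+|x|)^3\|_6\,\|N\|_6\,\big(\|\Phi\|_{3/2}+\|\Gamma\|_{3/2}\big)=O_P(1)\sigma .
\]
For any $i$ and $z$, testing the maximum that defines $\Phi$ with the indices active at $z$ and at $X_i$ gives
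\[
 |\Phi(X_i)-\Phi(z)|\le|X_i-z|^2+2|X_i-z|\big(\Gamma(z)+h|V_i|\big).
\]
Averaging over $z\in B_*$, we get $|\Phi(X_i)|\le K(1+|X_i|)^2(1+\|\Gamma\|_{3/2}+h|V_i|)$. Also,
\[
 \E\,\frac1n\sum_{i\notin I_n}(1+|X_i|)^{10}\le K\eps^{9/8}\int(1+|x|)^{10}\rho^{1/10}\,dx .
\]
By the Cauchy--Schwarz inequality, the indices outside $I_n$ contribute at most $O_P(\eps^{9/8})(1+\sigma)+O_P(\eps^{9/16})\W=O_P(1)\sigma$.
\end{proof}

When $\lambda=0$ the flow may concentrate on exceptional edges, so we need estimates that hold for all paths at once. Write $k(\gamma)$ for the number of steps of $\gamma$ and $|\gamma|$ for its Euclidean length.

\begin{lemma}\label{lem:paths}
Let $A\in C^1_c(\R^d;\R^d)$ satisfy $|A|\le\kappa\rho^{-1/d}$. With high probability, uniformly over self-avoiding paths $\gamma=(x_l)$ in $P_n$,
\begin{align}
 \eps k(\gamma)+|\gamma|&\le K\big(1+T(\gamma)/\eps\big),\label{eq:steps}\\
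 \sum_l\ip{A(x_l)}{x_{l+1}-x_l}&\le T(\gamma)/\eps+o_P(1)\big(1+T(\gamma)/\eps\big).\label{eq:work}
\end{align}
\end{lemma}

\begin{proof}
By the exponential Markov inequality, the expected number of self-avoiding paths with $k$ steps and cost at most $k\eps^2/\theta$ is at most $n\big(e\|\rho\|_\infty(\pi/\theta)^{d/2}\big)^k$. For large fixed $\theta$ this is at most $n2^{-k}$. Summing over $k\ge1/\eps$ shows that, with high probability, $\eps k(\gamma)\le1+\theta T(\gamma)/\eps$ for all $\gamma$. Since $|\gamma|\le\eps k(\gamma)+T(\gamma)/\eps$, this proves \eqref{eq:steps}.

Fix $\eta\in(0,1)$. For large $n$, a step longer than $\eta$ contributes to the left side of \eqref{eq:work} at most its cost divided by $\eps$. Remove these steps, and cut the rest of $\gamma$ into at most $1+2|\gamma|/\eta$ pieces of length at most $2\eta$. The pieces that meet the support of $A$ each lie in one of finitely many fixed balls of radius $4\eta$. Apply Poisson comparison and \eqref{eq:shape} in these balls. Uniformly over such pieces $\gamma'$, from $x$ to $y$,
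\[
 \ip{A(x)}{y-x}\le\kappa\rho(x)^{-1/d}|y-x|\le T(\gamma')/\eps+K\eta|\gamma'|+o_P(1).
\]
Replacing $A(x_l)$ by $A(x)$ along $\gamma'$ costs another $K\eta|\gamma'|$. Sum over the pieces, use \eqref{eq:steps}, and let $\eta\to0$.
\end{proof}

The flow $(G_{ij}/(nh))_{i\ne j}$ has no directed cycle, and its net inflow at $X_j$ is $g_n(X_j)/n$. It is thus a sum of self-avoiding paths from sources to sinks, with weights $\pi_\gamma\ge0$ that satisfy
\begin{equation}\label{eq:decomp}
 \sum_\gamma\pi_\gamma=\frac1{2n}\sum_j|g_n(X_j)|=O_P(1),\qquad
 \sum_\gamma\pi_\gamma\frac{T(\gamma)}\eps=\frac{\W^2}{h\eps}.
\end{equation}
For $\lambda=0$, Lemma~\ref{lem:apriori} and \eqref{eq:steps} give
\begin{equation}\label{eq:mass}
 \frac1{nh}\sum_{i\ne j}G_{ij}\big(\eps+|X_i-X_j|\big)=O_P(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on $|J_n|(\R^d)$ follows from \eqref{eq:mass} if $\lambda=0$, and from $\frac1n\sum_i|V_i|^2=O_P(1)$ if $\lambda>0$.

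We first reduce to a deterministic sequence. Consider any events $\mathcal B_n$ of probability at least $\delta>0$ along a subsequence. The finitely many $O_P$ bounds above hold with a fixed constant outside events of probability $\delta/2$. We also use countably many convergences in probability: that of the empirical measure, (B), Lemma~\ref{lem:sample} for rational data, and Lemma~\ref{lem:paths} for a countable dense set of fields. Along a further subsequence they all hold almost surely. Hence there is an outcome, and a subsequence along which it lies in $\mathcal B_n$ and satisfies all these bounds and limits. It suffices to prove the conclusions for such a sequence, after further extraction.

\emph{Step 1: the limit potential.} By Lemma~\ref{lem:apriori}, $\phi_n=\Phi/\tau$ is bounded in $W^{1,3/2}_{\mathrm{loc}}$. We may assume that $\phi_n\to\phi$ in $L^{3/2}_{\mathrm{loc}}$, with $\phi\in W^{1,3/2}_{\mathrm{loc}}$. Let $Q$ be a cube inside the interior of a cube $Q'$, and let $\zeta$ be continuous. Since $|\phi_n(X_i)-\phi_n(x)|\le2r(x)\Gamma(x)/\tau$ on $B_i$, \eqref{eq:sumint} gives
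\[
 \limsup_n\frac1n\sum_{X_i\in Q}|\phi_n(X_i)-\zeta(X_i)|\le K\|\phi-\zeta\|_{L^{3/2}(Q')} .
\]
The right side can be made arbitrarily small. So the empirical law of $(X_i,\phi_n(X_i))$ converges weakly to $(\mathrm{id},\phi)_\#\rho$, and the second coordinate is locally uniformly integrable. By (B) and Lemma~\ref{lem:apriori}, the particles with $|X_i|>R$ contribute at most $K/R$ to $\frac1n\sum_i|g_n\phi_n|(X_i)$. Hence $g\phi\in L^1(\rho)$, and
\[
 \frac1n\sum_ig_n(X_i)\phi_n(X_i)\to\int g\phi\rho\,dx .
\]

\emph{Step 2: upper bound on the cost.} With $\mu_n=\tau^{-2}\sum_jw_je_j\delta_{X_j}$, identity \eqref{eq:dual} reads
\begin{equation}\label{eq:dual2}
 0\le\frac{\W^2}{h\tau}=\frac1n\sum_ig_n(X_i)\phi_n(X_i)-\frac\tau h\,\mu_n(\R^d).
\end{equation}
So $\mu_n$ has bounded mass, and we may assume that $\mu_n\to\mu$ vaguely. Let $Q$ be a dyadic cube and $l$ an affine function with rational slope $p$. We have $E(P_n\cap Q,\tau p,\Phi-\tau l)\le\sum_{X_j\in Q}e_j$, and $nw_j\to1$ uniformly on $Q$. Lemma~\ref{lem:trunc} with $b=\tau$, Lemma~\ref{lem:sample} and Step 1 give
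\[
 \mu(Q)\ge|Q|\,\Ham\big(\min_Q\rho,p\big)-\frac{(|p|+1)^2}4\,\rho\big(\{x\in Q:|\phi-l|(x)\ge\dist(x,\partial Q)\}\big).
\]
At almost every $x_0$, the function $\phi$ is approximately differentiable. Take $l(x)=\phi(x_0)+\ip{p}{x-x_0}$ and let $Q$ shrink to $x_0$. The last set then has measure at most $(K|p-\nabla\phi(x_0)|+o(1))|Q|$. Dividing by $|Q|$ and then letting $p\to\nabla\phi(x_0)$ shows that $\mu\ge\Ham(\rho,\nabla\phi)\,dx$. By \eqref{eq:dual2},
\begin{equation}\label{eq:upper}
 \limsup_n\frac{\W^2}{h\tau}\le\mathcal D:=\int g\phi\rho\,dx-\int\Ham(\rho,\nabla\phi)\,dx .
\end{equation}
The last integral is finite, so $\phi\in H^1_{\mathrm{loc}}$ by Theorem~\ref{thm:cell}(iii). If $\lambda=0$, then $\tau/h\to\infty$ forces $\mu=0$, and Theorem~\ref{thm:cell}(ii) gives
\begin{equation}\label{eq:lip}
 |\nabla\phi|\le\kappa\rho^{-1/d}\quad\text{a.e.}
\end{equation}

\emph{Step 3: lower bound on the cost.} We may assume that $J_n\to J$ vaguely. For $\zeta\in C_c^\infty$, Taylor's formula gives
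\begin{equation}\label{eq:taylor}
 \Big|\int\ip{\nabla\zeta}{dJ_n}-\frac1n\sum_jg_n(X_j)\zeta(X_j)\Big|\le K\frac{\W^2}h\to0,
\end{equation}
so $J$ is admissible. We claim that
\begin{equation}\label{eq:lower}
 \F(J)\le\liminf_n\frac{\W^2}{h\tau}.
\end{equation}
If $\lambda=0$, multiply \eqref{eq:work} by $\pi_\gamma$ and sum over $\gamma$. By \eqref{eq:decomp}, $\int\ip{A}{dJ_n}\le\W^2/(h\eps)+o(1)$. Taking the supremum over $A$ gives \eqref{eq:lower}.

If $\lambda>0$, the bound on $\frac1n\sum_i|V_i|^2$ shows that $J=\rho u$ with $u\in L^2(\rho)$, and that $J_n(Q)\to J(Q)$ for every cube. Take finitely many disjoint rational cubes $Q_l$ and rational slopes $p_l$. On $Q_l$, let $A=p_l$, let $\chi$ attain $E_{Mh^2}(P_n\cap Q_l,hp_l)$, and let $e$ be the corresponding summand. Set $A$, $\chi$ and $e$ to zero elsewhere. For all $i,j$,
\[
 h\ip{A(X_i)}{X_j-X_i}+\chi(X_j)-\chi(X_i)-|X_j-X_i|^2\le e(X_j)+Kh^2\,\mathbf 1_{\{\dist(X_j,\bigcup_l\partial Q_l)\le Kh\}}.
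\]
Indeed, the left side is always at most $Kh^2$, and it is negative when $|X_i-X_j|>Kh$. Sum against $G_{ij}/(nh^2)$. The terms in $\chi$ give $\frac1{nh}\sum_jg_n(X_j)\chi(X_j)=O(h)$, and the indicator gives $o(1)$. By Lemma~\ref{lem:sample},
\[
 \sum_l\Big(\int_{Q_l}\ip{p_l}{u}\rho\,dx-|Q_l|\,\Ham\big(\max_{Q_l}\rho,p_l\big)\Big)\le\liminf_n\frac{\W^2}{h^2}.
\]
The function $\Ham$ is continuous and at most $\varrho|p|^2/4$, and such step fields are dense in $L^2(\rho)$. Refining the cubes, we may therefore replace the left side by $\int(\rho\ip{A}{u}-\Ham(\rho,A))\,dx$ for any $A\in L^2(\rho)$. The supremum over $A$ is $\F(J)$.

\emph{Step 4: weak duality.} Let $J'$ be admissible with $\F(J')<\infty$, so that $J'$ has finite mass. Let $\phi^k$ be $\phi$ truncated at $\pm k$. Let $\zeta_R$ be a compactly supported cutoff, equal to one on $B(0,R)$, with $|\nabla\zeta_R|\le1/R$. Use mollifications of $\zeta_R\phi^k$ in \eqref{eq:CE}, and let $R\to\infty$ and then $k\to\infty$. The term containing $\nabla\zeta_R$ is at most $k|J'|(\R^d)/R$ and disappears.

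If $\lambda=0$, \eqref{eq:lip} gives $\mathcal D=\int g\phi\rho\le\F(J')$. If $J'=\rho u'$, then $\ip{\nabla\phi}{u'}$ is in $L^1(\rho)$, by Young's inequality for $\lambda>0$ and by \eqref{eq:lip} for $\lambda=0$. We then obtain
\begin{equation}\label{eq:ibp}
 \int g\phi\rho\,dx=\int\ip{\nabla\phi}{u'}\rho\,dx .
\end{equation}
Young's inequality now gives $\mathcal D\le\F(J')$ for $\lambda>0$ as well. With \eqref{eq:upper} and \eqref{eq:lower},
\[
 \F(J)\le\liminf_n\frac{\W^2}{h\tau}\le\limsup_n\frac{\W^2}{h\tau}\le\mathcal D\le\inf_{J'\text{ admissible}}\F(J')\le\F(J).
\]
This proves (i) and (ii). Finally, let $\rho u\in\M$. Then \eqref{eq:ibp} forces equality almost everywhere in Young's inequality if $\lambda>0$, and in $\ip{\nabla\phi}{u}\le\kappa\rho^{-1/d}|u|$ if $\lambda=0$. This is (iii).
\end{proof}

\section{Consistency and Bias of the Estimator}\label{sec:consistency}

\subsection{The Sharp Threshold}

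\begin{theorem}\label{thm:threshold}
If $\lambda=\infty$, then $\frac1n\sum_i|V_i-v(X_i)|^2\to0$ in probability. If $\lambda<\infty$, there is $c>0$ such that, for all large $n$,
\[
 \mathbb P\big(\#\{i:|V_i-v(X_i)|>c\}\ge cn\big)\ge\tfrac12 .
\]
Thus, for an arbitrary sequence $h\to0$, the estimator is consistent if and only if $hn^{1/d}\to\infty$.
\end{theorem}

\begin{proof}
Let $\lambda=\infty$ and $A\in C_c(\R^d;\R^d)$. By Theorem~\ref{thm:main},
\[
 \frac1n\sum_i|V_i-A(X_i)|^2\le\frac{\W^2}{h^2}-2\int\ip{A}{dJ_n}+\frac1n\sum_i|A(X_i)|^2\to\|v-A\|^2_{L^2(\rho)} .
\]
The average of $|v(X_i)-A(X_i)|^2$ has the same limit, which can be made arbitrarily small.

Now let $\lambda<\infty$. Consider the bipartite graph that joins row $i$ to column $j$ when $G_{ij}>0$. It is almost surely a forest. Indeed, on a cycle, the relations $|X_i-X_j|^2=\varphi_j-\Phi(X_i)$ make the alternating sum of the costs vanish. The cycle contains an off-diagonal entry $(i,j)$, and it cannot also contain $(j,i)$. The sum is therefore a nonzero polynomial in the sample, and it vanishes with probability zero.

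Since $v$ is continuous and not identically zero, there is a ball $B$ with $\inf_B|v|>0$. Put $n'=n\rho(B)$ and $D_i=\max\{|X_j-X_i|:G_{ij}>0\}$. As $D_i\le\Gamma$ on $B_i$, Lemma~\ref{lem:apriori} and \eqref{eq:sumint} give $\frac1n\sum_{X_i\in B}D_i=O_P(\eps)$. Let $I=\{i:X_i\in B,\ D_i\le R\eps\}$. For a large fixed $R$ and all large $n$, with probability at least $3/4$, we have $|I|\ge0.9n'$ and at most $1.08n'$ particles lie within $R\eps$ of $B$. The rows in $I$ then use at most $1.2|I|$ columns, so by the forest property they contain at most $2.2|I|$ positive entries. Every row has at least one. Hence at least $0.4|I|\ge0.36n'$ of these rows have at most two.

Suppose that such a row satisfies $|V_i-v(X_i)|\le c$, with $c<\inf_B|v|$. There are two cases.
\begin{itemize}
\item If $G_{ii}>0$, then $V_i$ is a positive multiple of a single $X_j-X_i$. So some particle within $R\eps$ of $X_i$ lies in a cone of aperture $Kc$ around the direction $v(X_i)$.
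\item If $G_{ii}=0$, then $X_i+hv(X_i)$ is within $ch\le Kc\eps$ of a segment $[X_j,X_k]$. Here $j,k\ne i$ may coincide, and both endpoints are within $R\eps$ of $X_i$.
\end{itemize}
Given $X_i$, the expected number of such particles or pairs is at most $K_Rc^{d-1}$. For pairs, note that if $X_j$ is at distance $s\eps$ from $X_i+hv(X_i)$, then $X_k$ is confined to a cone of aperture $K\min\{1,c/s\}$ with apex $X_j$. Choose $c$ so that $K_Rc^{d-1}\le0.01$. By Markov's inequality, with probability at least $0.9$ these configurations occur at no more than $0.1n'$ particles of $B$. So with probability at least $0.65$, at least $0.26n'$ particles have an error larger than $c$.

The last assertion follows by passing to subsequences along which $hn^{1/d}$ converges.
\end{proof}

\subsection{Macroscopic Bias}

The errors found in Theorem~\ref{thm:threshold} could conceivably cancel between neighboring particles. The next result gives two conditions under which they do not. The first places no restriction on the wells of $U$.

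\begin{theorem}\label{thm:bias}
Let $\lambda<\infty$. Assume that, for some invertible symmetric matrix $S$ which is not a multiple of the identity, one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $U(x)=\frac12\ip{x}{Sx}$ outside a compact set;
\item $v$ vanishes at a point $x_0$ and is differentiable there, with Jacobian $S$.
\end{enumerate}
Then $\rho v\notin\M$, and there is $c>0$ such that $\mathsf d(J_n,\rho v)\ge c$ with high probability.
\end{theorem}

Case (a) rests on the behavior of $v$ at infinity.

\begin{lemma}\label{lem:far}
Under (a), the field $v(x)+\frac{\beta'}{2\beta}x$ is bounded.
\end{lemma}

\begin{proof}
Put $\bar\psi=\psi+\frac{\beta'}{4\beta}|x|^2$. By \eqref{eq:logder},
\[
 \Delta\bar\psi+\ip{\nabla\ln\rho}{\nabla\bar\psi}=\frac{d\beta'}{2\beta}-a(\beta C)'+a\beta'\Big(U-\frac12\ip{x}{\nabla U}\Big),
\]
which is bounded. Let $\tilde\rho=\exp\ell(\beta(C-\frac12\ip{x}{Sx}))$. It equals $\rho$ outside a compact set. Since $\ell$ is concave and $S$ is necessarily positive definite, $-\nabla^2\ln\tilde\rho\ge\beta\ell'(\beta C)S\ge cI$. As $\nabla\bar\psi$ is locally bounded, the function $F=\Delta\bar\psi+\ip{\nabla\ln\tilde\rho}{\nabla\bar\psi}$ is also bounded.

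Let $(\mathsf P_s)$ be the semigroup generated by $\Delta+\ip{\nabla\ln\tilde\rho}{\nabla}$. Since $\bar\psi\in H^1(\tilde\rho)$, it lies in the domain of the generator, and $\bar\psi=\mathsf P_s\bar\psi-\int_0^s\mathsf P_{s'}F\,ds'$. The first term tends to a constant as $s\to\infty$. The reverse Poincar\'e inequality \cite[Theorem 4.7.2]{BGL} gives
\[
 |\nabla\mathsf P_sF|\le\Big(\frac c{e^{2cs}-1}\Big)^{1/2}\sup|F| ,
\]
which is integrable on $(0,\infty)$. Hence $\bar\psi$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Suppose that $\rho v\in\M$. By Theorem~\ref{thm:main}(iii), $\Lambda\nabla\phi=\theta\rho^{-1/d}v/|v|$ where $v\neq0$. Moreover $\theta\to\kappa$ as $\rho^{1/d}|v|\to0$, because $f'(0^+)=\kappa$. In each case we find a locally uniform limit of gradients that is not curl-free.

In case (a), let $\omega$ be a unit vector that is not an eigenvector of $S$. We have $a\to1$ at infinity, so by \eqref{eq:logder} and Lemma~\ref{lem:far},
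\[
 \Lambda\,\rho(R\omega)^{1/d}\,\nabla\phi(R\omega+y/R)\xrightarrow[R\to\infty]{}-\kappa\,e^{\beta\ip{S\omega}{y}/d}\,\omega .
\]
This field is curl-free only if $S\omega$ is parallel to $\omega$.

In case (b), for $y\ne0$,
\[
 \Lambda\nabla\phi(x_0+sy)\xrightarrow[s\downarrow0]{}\kappa\rho(x_0)^{-1/d}\,\frac{Sy}{|Sy|}.
\]
This field is curl-free only if $S^2y$ is parallel to $Sy$ for all $y$, which forces $S$ to be a multiple of the identity.

Thus $\rho v\notin\M$. Since $\M$ is compact, Theorem~\ref{thm:main}(ii) completes the proof.
\end{proof}

\section{Concentration of the Control in the Plane}\label{sec:plane}

For $\lambda=0$ the plan relays mass along first-passage geodesics. In the plane, the geodesics it uses cannot occupy a positive fraction of the cloud.

\begin{theorem}\label{thm:plane}
Let $d=2$ and $h\sqrt n\to0$. For all $\delta>0$ and $p>1$, in probability,
\[
 \frac1n\#\{i:|V_i|>\delta\}\to0,\qquad\frac1n\sum_i|V_i|^p\to\infty .
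\]
\end{theorem}

\begin{proof}
\emph{Step 1: a stationary local limit.} Fix a ball $B$, and let $Z$ be uniform on $B$ and independent of the rest. Put $Y_i=(X_i-Z)/\eps$, $q_{ij}=\eps G_{ij}/h$ for $i\ne j$, and $q_{ii}=0$. Then
\[
 V_i=\sum_jq_{ij}(Y_j-Y_i),\qquad\sum_jq_{ji}-\sum_jq_{ij}=\eps g_n(X_i).
\]
By Lemma~\ref{lem:apriori} and \eqref{eq:mass}, $\frac1n\sum_{i,j}q_{ij}(1+|Y_i-Y_j|^2)=O_P(1)$. Averaging over $Z$ gives, for every $R$,
\begin{equation}\label{eq:local}
 \sum_{i,j:\ \min\{|Y_i|,|Y_j|\}\le R}q_{ij}\big(1+|Y_i-Y_j|^2\big)=O_P(1).
\end{equation}
Hence $Z$, $\sum_i\delta_{Y_i}$ and $\sum_{i,j}q_{ij}\delta_{(Y_i,Y_j)}$ are jointly tight for the vague topology. Let $(Z,\Pi',q)$ be a subsequential limit in law, and condition on $Z$ in the rest of Steps 1--3.

The process $\Pi'$ is Poisson with intensity $\rho(Z)$, and $q$ is a nonnegative function on pairs of distinct points of $\Pi'$. The pair $(\Pi',q)$ is stationary, because for fixed $y$ the laws of $Z$ and $Z+\eps y$ become close in total variation. The second moment in \eqref{eq:local} prevents any loss of flow on long edges. So inflow equals outflow at every point of $\Pi'$. We shall prove that $q=0$.

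By \eqref{eq:local} and $h/\eps\to0$, with high probability $G_{jj}>0$ for all $j$ with $|Y_j|\le R$. For these indices $e_j=0$. That is, $\Phi(X_j)-\Phi(X_i)\le|X_j-X_i|^2$ for all $i$, with equality if $G_{ij}>0$. Use a Skorokhod representation and extract a diagonal limit of the increments of $\Phi/\eps^2$. Almost surely, we obtain a function $\Psi$ on $\Pi'$ such that
\begin{equation}\label{eq:calib}
 \Psi(y)-\Psi(x)\le|y-x|^2,\qquad\text{with equality if }q(x,y)>0 .
\end{equation}

\emph{Step 2: the support of $q$.} Let $\mathcal G$ be the graph formed by the edges with $q>0$. By \eqref{eq:calib}, its directed paths are geodesics, and no edge is used in both directions. An undirected cycle would give a relation $\sum\pm|x_{l+1}-x_l|^2=0$ among Poisson points, so $\mathcal G$ is almost surely a forest.

An edge of a geodesic is the diameter of an open disc containing no point of $\Pi'$. Such a disc of diameter $s$ is empty with probability $e^{-cs^2}$. Hence the sum of the squared lengths of the edges at a typical point is integrable, and the expected number of edges leaving $[0,L]^2$ is $O(L)$.

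We now count in the manner of Burton and Keane~\cite{BK}. By conservation of flow, every vertex of $\mathcal G$ has degree at least two. Since $\mathcal G$ is a forest, the sum of $\deg x-2$ over its vertices in $[0,L]^2$ is at most the number of edges leaving that square. By stationarity, the mean of this sum is proportional to $L^2$, so it is zero. Thus $\mathcal G$ is a disjoint union of doubly infinite directed geodesics.

\emph{Step 3: their direction.} Map each vertex of $\mathcal G$ to its successor, and fix the other points of $\Pi'$. This is a translation-covariant bijection, so it preserves the Palm measure of $(\Pi',q)$ by Mecke's theorem (see~\cite{HL}). By Birkhoff's theorem, along each path $(x_k)$ of $\mathcal G$, the ratio $(x_k-x_0)/k$ has a common limit $b$ as $k\to\pm\infty$, and the mean cost per step has a positive limit. Theorem~\ref{thm:HN}(i) then gives $b\ne0$.

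Two such paths with non-parallel limits $b$ would intersect, which Theorem~\ref{thm:HN}(ii) excludes. On the event $\{q\ne0\}$, all paths therefore share one pair of directions $\pm\omega$. This event and this pair are translation invariant. An invariant random variable is independent of $\Pi'$, because spatial averages of bounded functions of $\Pi'$ converge to their means. By Fubini's theorem and Theorem~\ref{thm:HN}(ii), we conclude that $q=0$ almost surely.

\emph{Step 4: conclusion.} Every subsequential limit of the flow vanishes, and \eqref{eq:local} controls the long edges. Hence $\sum_{Y_i\in[0,1]^2}|V_i|\to0$ in probability. The number of $Y_i$ in $[0,1]^2$ is uniformly integrable, so
\[
 \E\,\#\{i:Y_i\in[0,1]^2,\ |V_i|>\delta\}\to0 .
\]
Integrating over $Z$ proves the first assertion for the particles in any compact subset of the interior of $B$. Since $B$ is arbitrary, it holds for all particles.

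Finally, choose $\zeta$ in \eqref{eq:taylor} with $\int\zeta g\rho\ne0$. This shows that $\frac1n\sum_i|V_i|\ge2c$ with high probability, for some $c>0$. By H\"older's inequality,
\[
 c\le\Big(\frac1n\sum_i|V_i|^p\Big)^{1/p}\Big(\frac1n\#\{i:|V_i|>c\}\Big)^{1-1/p},
\]
and the second assertion follows from the first.
\end{proof}

\begin{remark}[Scope]
Our results describe one velocity update from an independent sample. Every limit flux is admissible, so the bias of Theorem~\ref{thm:bias} is divergence-free and does not by itself imply that the optimizer fails. We do not prove that $\M$ is a single point for finite $\lambda$, and we do not know whether Theorem~\ref{thm:plane} holds for $d\ge3$.
\end{remark}

\end{document}
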